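# W[1]-Completeness of Disjoint Paths in DAGs and of Three Binary Neural Network Training Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the parameterized complexity of the routing problems behind binary quantized neural network training. Jiang, Gao, and Cai placed training in XNLP for bias-free networks, chain-ordered data, and networks with two inputs, parameterized by the relevant dimensions, and asked for an exact classification. We prove that all three problems are W[1]-complete. The obstacle is the classical problem of finding $k$ disjoint paths in a directed acyclic graph (DAG), which has been known to be W[1]-hard since 2003. We show that it belongs to W[1]. The proof rests on a structure theorem: every DAG has a polynomial-size, polynomial-time computable dictionary of paths such that every solvable instance, for any $k$ and any terminals, has a solution assembled from $2^{O(k\log k)}$ dictionary paths. The same dictionary shows that the disjoint shortest paths problem in undirected graphs is W[1]-complete. For two inputs, we also prove the missing lower bound, using only three training examples.

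## 1 Introduction

How hard is it to coordinate a few paths through a large network? This question controls the training of quantized networks in several low-dimensional settings. In the binary model of Ganian et al. (2026), one is given an architecture with $\alpha$ inputs and $\omega$ outputs and must fit the data with weights and biases from $\{0,1\}$. Jiang et al. (2026) showed that a bounded number of input–output paths supports an optimal network if the biases vanish, if the training inputs form a chain, or if $\alpha=2$. They find these paths by advancing tokens through the layers, which puts the three problems in XNLP. For the first two, they also proved W[1]-hardness.

These bounds describe very different kinds of difficulty. A problem in W[1] is no harder than Clique: after preprocessing, one chooses a bounded number of objects and checks them in pairs. An XNLP-hard problem can encode an unbounded sequence of such choices, and is hard for every class W[$t$] (Bodlaender et al., 2024). Routing appears to be of the second kind, because paths can obstruct one another in every layer. We therefore ask:

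> *Does routing a few paths through a deep architecture require new decisions in every layer, or can all of them be replaced by a number of choices that does not depend on the architecture?*

For training, this is the third open problem of Jiang et al. (2026). Any answer has to deal with the $k$ disjoint paths problem in DAGs, which their reduction embeds into training. That problem is solvable in time $n^{O(k)}$ (Fortune et al., 1980) and is W[1]-hard (Slivkins, 2010). To our knowledge, it had not been placed at any level of the W-hierarchy.

We show that boundedly many choices suffice. From a DAG alone, without knowing $k$ or the terminals, polynomially many maximum-flow computations produce a *dictionary* of paths. Any $k$ disjoint paths can be rerouted, each keeping its own endpoints, so that they consist of $2^{O(k\log k)}$ dictionary paths (Theorem 3.1). Disjointness of the pieces is a pairwise condition, so the problem is W[1]-complete (Theorem 4.2). The same holds for disjoint shortest paths in undirected graphs (Theorem 4.3).

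Since one dictionary serves all choices of terminals, it also handles routing in which the branch points are unknown. This gives membership in W[1] for all three training problems (Theorem 4.5).

For two inputs, it was not known whether training is fixed-parameter tractable in $\omega$. We prove W[1]-hardness (Theorem 5.1), which completes the classification in Table 1. None of the listed problems is XNLP-hard, or even W[2]-hard, unless $\mathrm{W[1]}=\mathrm{W[2]}$.

**Table 1.** Earlier and new bounds. The upper bounds for training allow arbitrary architectures and error bounds.

| Problem | Parameter | Previously known | This paper |
|---|---|---|---|
| Disjoint paths in DAGs | $k$ | W[1]-hard, in XNLP | W[1]-complete (4.2) |
| Undirected disjoint shortest paths | $k$ | W[1]-hard, in XP | W[1]-complete (4.3) |
| Bias-free training | $\alpha+\omega$ | W[1]-hard, in XNLP | W[1]-complete (4.5) |
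| Chain-ordered training | $\omega$ | W[1]-hard, in XNLP | W[1]-complete (4.5) |
| Two-input training | $\omega$ | in XNLP | W[1]-complete (4.5, 5.1) |

**Related work.** The lower bound of Slivkins (2010) has been extended to arc-disjoint paths in planar DAGs (Chitnis, 2023), to approximation (Włodarczyk, 2024), and to DAGs without large grid minors (Kawarabayashi et al., 2025). Cao et al. (2026a) give faster algorithms for fixed $k$. For undirected disjoint shortest paths, Lochet (2021) proved membership in XP and W[1]-hardness. The directed version was recently placed in XP (Amiri, 2026; Cao et al., 2026b; Lochet et al., 2026). Our structure theorem resembles the restoration lemma of Afek et al. (2002), which builds a shortest path avoiding a few failed edges from a few original shortest paths. Here the obstacles are whole paths of unbounded length. Our proof uses the linkage theorem of Pym (1969), together with a Menger argument similar to the one that links equivalent rays in infinite graphs (Bowler et al., 2022).

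## 2 Model and Preliminaries

We write $[k]=\{1,\dots,k\}$. Graphs are simple and, unless stated otherwise, directed. *Disjoint* means vertex-disjoint, and a path may consist of one vertex. We write $u\leadsto v$ if there is a path from $u$ to $v$. For a set $X$, the notation $X\leadsto v$ means that some vertex of $X$ reaches $v$, and $v\leadsto X$ is defined likewise. We write $X\Rightarrow Y$ if *every* vertex of $X$ reaches *every* vertex of $Y$.

**Architectures and networks.** A DAG is *layered* if its vertices are partitioned into $V_0,\dots,V_L$ and each arc leads from some $V_h$ to $V_{h+1}$. It is an *architecture* if $L\ge1$, its sources are exactly the *inputs* $V_0=\{s_1,\dots,s_\alpha\}$, and its sinks are exactly the *outputs* $V_L=\{t_1,\dots,t_\omega\}$.

A *binary network* chooses a set of *selected* arcs, those of weight one, and a bias in $\{0,1\}$ for each non-input vertex. The *selected parents* of a vertex are the tails of its selected in-arcs. On $x\in\{0,1\}^\alpha$, the input $s_i$ is active if $x_i=1$. Any other vertex is active if its number of active selected parents exceeds its bias. The activations of the outputs form the prediction.

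> **Binary Quantized Neural Network Training (2-QNNT)**
> *Instance:* an architecture $G$, a multiset $\mathcal D$ of examples $(x,y)\in\{0,1\}^\alpha\times\{0,1\}^\omega$, and an integer $\ell\ge0$.
> *Question:* Does some binary network on $G$ mispredict at most $\ell$ examples?

In the *bias-free* problem, all biases must be zero. The data are *chain-ordered* if their distinct input vectors are totally ordered coordinatewise. We use three known facts about the model.

**Fact 2.1** (Jiang et al., 2026, Lemma 2.2, Theorem 3.2, and Lemma 5.1).

(a) *In a bias-free network, each vertex computes the disjunction of the inputs that reach it along selected arcs.*

(b) *On chain-ordered data, the predictions of any network are also attained by a bias-free network in which no vertex has two selected parents.*

(c) *If $\alpha=2$, any network can be changed, keeping the function of every vertex, so that each non-input vertex has no selected parent, copies its only selected parent, or is a* generation vertex. *A generation vertex computes $x_1\land x_2$ or $x_1\lor x_2$ and has exactly two selected parents, which compute $x_1$ and $x_2$.*

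**Parameterized complexity.** For standard notions, see Cygan et al. (2015). Our membership proofs are parameterized reductions to the following problem.

**Fact 2.2** (Flum and Grohe, 2006, Chapter 7). *Deciding whether a finite relational structure satisfies an existential first-order sentence is in W[1], parameterized by the length of the sentence.*

We allow constants in sentences, since unary relations can simulate them.

**Linkages.** In a layered DAG, an *$[a,b]$-linkage* is a set $\mathcal P$ of disjoint paths from $V_a$ to $V_b$. Its *order* is $|\mathcal P|$. We write $P(h)$ for the vertex of a path $P$ in $V_h$, and $\mathcal P(h)=\{P(h):P\in\mathcal P\}$. The restrictions to the layers $a',\dots,b'$ are $P[a',b']$ and $\mathcal P[a',b']$. We call $\mathcal P$ a linkage *from $\mathcal P(a)$ to $\mathcal P(b)$*. This phrase does not specify which start is joined to which end.

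## 3 Disjoint Paths: One Dictionary Suffices

A path *splits into $m$ members* of a set $\mathcal F$ if its vertex sequence can be cut into $m$ consecutive blocks, called *pieces*, that all belong to $\mathcal F$.

**Theorem 3.1 (Path dictionary).** *There are a computable function $f(k)=2^{O(k\log k)}$ and a polynomial-time algorithm that, given a DAG $G$, computes a set $\mathcal F$ of paths with the following property. For every $k$ and all disjoint paths $P_1,\dots,P_k$ in $G$, there are disjoint paths $Q_1,\dots,Q_k$ such that each $Q_i$ has the same first and last vertex as $P_i$ and splits into at most $f(k)$ members of $\mathcal F$.*

We first treat layered DAGs and ignore the pairing of the endpoints. The idea is to examine a linkage with as few pieces as possible. If it still has many, minimality forces the entire region between its ends to be well connected. We can then move all its paths onto one precomputed linkage near the start and move them back near the end, which saves pieces. Section 3.4 restores the pairing and removes the layering assumption.

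### 3.1 The Dictionary

Let $G$ be a layered DAG. For all vertices $u,v$ and layers $a\le b$, fix an $[a,b]$-linkage $\mathcal R(u,v,a,b)$ of maximum order in the subgraph induced by $\{z:u\leadsto z\leadsto v\}$. The *dictionary* $\mathcal F$ consists of all subpaths of the paths in these linkages. It is computable in polynomial time by maximum flow.

The dictionary is closed under subpaths. If $u\leadsto v$, it contains a path from $u$ to $v$, as one sees by taking $a$ and $b$ to be their layers. In particular, it contains every vertex and every arc.

**Definition 3.2 (Cost).** A *schedule* of an $[a,b]$-linkage $\mathcal P$ is a sequence $a=h_0<\dots<h_m=b$ such that $\mathcal P[h_{i-1},h_i]\subseteq\mathcal F$ for all $i\in[m]$. The least possible $m$ is $\operatorname{cost}(\mathcal P)$.

Inserting a further layer into a schedule gives another schedule. Hence cost does not increase when we discard paths or restrict the range of layers. It is subadditive under concatenation, and also under the union of two disjoint $[a,b]$-linkages.

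### 3.2 Splicing and Sliding

Two linkages may intersect arbitrarily often. The first lemma combines them with at most one switch per path. It is Pym's theorem with a cost bound added (see also Diestel and Thomassen, 2006). We include the proof by deferred acceptance (Gale and Shapley, 1962), a connection described by Fleiner (2000).

**Lemma 3.3 (Splicing).** *Let $\mathcal P$ and $\mathcal R$ be $[a,b]$-linkages of order $k$. Their union contains an $[a,b]$-linkage $\mathcal L$ of order at most $2k$ such that $\mathcal P(a)\subseteq\mathcal L(a)$, $\mathcal R(b)\subseteq\mathcal L(b)$, and*
$$\operatorname{cost}(\mathcal L)\le\operatorname{cost}(\mathcal P)+\operatorname{cost}(\mathcal R)+k.$$

*Proof.* Each $P\in\mathcal P$ goes through its vertices on $\mathcal R$ in increasing order of layers, proposing each to the path of $\mathcal R$ that contains it. Each $R\in\mathcal R$ holds the proposal in the highest layer that it has received and rejects all others. A path $P$ pauses while its proposal is held and continues when it is rejected. The process ends when every $P$ is held or has nothing left to propose.

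If $R$ finally holds a proposal $z$ of $P$, keep only the prefix of $P$ ending at $z$ and the suffix of $R$ starting at $z$, and join them. Keep all other paths whole. Let $\mathcal L$ be the resulting set of paths.

Suppose the kept parts of some $P\in\mathcal P$ and $R\in\mathcal R$ share a vertex $z$. Then $P$ proposed $z$, so $R$ finally holds $z$ or a later vertex. As $z$ lies in the kept part of $R$, it holds $z$ itself, and the two parts belong to the same path of $\mathcal L$. Thus $\mathcal L$ is a linkage. It retains all starts of $\mathcal P$ and all ends of $\mathcal R$. The two schedules, together with the at most $k$ layers where paths are joined, give a schedule of $\mathcal L$. ∎

The second lemma changes which paths of a well-connected linkage are in use.

**Lemma 3.4 (Sliding).** *Let $\nu=k^3$ and $g_0<\dots<g_\nu$. Let $\mathcal L$ be a $[g_0,g_\nu]$-linkage of order at most $2k$ with $\mathcal L(g_{t-1})\Rightarrow\mathcal L(g_t)$ for all $t\in[\nu]$. If $A\subseteq\mathcal L(g_0)$ and $B\subseteq\mathcal L(g_\nu)$ satisfy $|A|=|B|\le k$, then there is a linkage from $A$ to $B$ of cost at most $\operatorname{cost}(\mathcal L)+4k\nu$.*

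*Proof.* There are at most $k^2$ pairs $(P,P')$ of paths of $\mathcal L$ such that $P$ starts in $A$ and $P'$ ends in $B$. Give each pair its own $k$ indices $t\in[\nu]$.

For an index $t$ of $(P,P')$, take a dictionary path $Q$ from $P(g_{t-1})$ to $P'(g_t)$. An *ear* is a subpath of $Q$ of positive length whose ends, and no other vertices, lie on $\mathcal L$. Build a path $Q_t$ with the same ends as $Q$ as follows. Follow the current path of $\mathcal L$ to the last vertex that it shares with $Q$. Unless this is the end of $Q$, take the ear that starts there, and repeat. No path of $\mathcal L$ is visited twice, so $Q_t$ uses fewer than $2k$ ears.

Let $H$ be the union of $\mathcal L$ and all $Q_t$. A set $S$ of fewer than $|A|$ vertices misses some $P\in\mathcal L$ starting in $A$ and some $P'\in\mathcal L$ ending in $B$. The $k$ paths $Q_t$ of this pair have disjoint interiors, so $S$ misses one of them too. Thus $S$ does not separate $A$ from $B$ in $H$. By Menger's theorem, $H$ contains a linkage from $A$ to $B$.

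Insert the layers of the ends of all used ears into an optimal schedule of $\mathcal L$. This adds at most $4k\nu$ layers. Different ears occupy intervals of layers with disjoint interiors. Between two consecutive layers of the new sequence, $H$ therefore consists of segments of $\mathcal L$ and at most one segment of an ear. These segments are internally disjoint dictionary paths, so any path of $H$ across this range equals one of them. The sequence is thus a schedule of the linkage found above. ∎

### 3.3 Linkages Between Sets

Define $c_1=1$ and $c_k=45k^7c_{k-1}$, so that $c_k=45^{k-1}(k!)^7$.

**Proposition 3.5 (Cheap linkages).** *If there is a linkage of order $k$ from $X$ to $Y$, then there is one of cost at most $c_k$.*

*Proof.* We use induction on $k$. For $k=1$, take a dictionary path. For $k\ge2$, put
$$c=c_{k-1},\qquad \nu=k^3,\qquad M=3kc,\qquad J=\nu M,\qquad T=3\nu J=9k^7c.$$
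Let $\mathcal P$ be a linkage from $X$ to $Y$ of minimum cost $m$, and suppose that $m>c_k=5T$. Fix a schedule $h_0<\dots<h_m$ and write $X_i=\mathcal P(h_i)$. By minimality, for $i<j$,
$$\text{every linkage from }X_i\text{ to }X_j\text{ has cost at least }j-i.\tag{1}$$

*Step 1 (the paths reach one another).* We claim that
$$X_i\Rightarrow X_j\qquad\text{whenever }j-i\ge M.\tag{2}$$

Let $i+3c\le m$, and partition $\mathcal P$ into nonempty sets $\mathcal A$ and $\mathcal B$. By induction, there are linkages from $\mathcal A(h_i)$ to $\mathcal A(h_{i+3c})$ and from $\mathcal B(h_i)$ to $\mathcal B(h_{i+3c})$, each of cost at most $c$. If they were disjoint, their union would have cost at most $2c$, contrary to (1). So they meet, and some vertex of $\mathcal A(h_i)$ reaches some vertex of $\mathcal B(h_{i+3c})$.

Now fix $x\in X_i$ and consider the sets $\{P\in\mathcal P:x\leadsto P(h_{i+3ct})\}$ for $t=0,1,\dots$. They are nonempty and nested, and by the previous paragraph they grow strictly until they equal $\mathcal P$. This takes at most $k-1$ steps, which proves (2).

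*Step 2 (no vertex is far from the linkage).* Let $Z=\{z:X\leadsto z\leadsto Y\}$ and $Z_i=Z\cap V_{h_i}$. We claim that every $z\in Z_i$ satisfies
$$X_{i-J}\leadsto z\ \text{ if }i\ge J,\qquad z\leadsto X_{i+J}\ \text{ if }i+J\le m.\tag{3}$$

The definitions are symmetric under reversing all arcs, so we prove the first statement. Suppose it fails. Let $Q$ be a dictionary path from $X$ to $z$ followed by a dictionary path from $z$ to $Y$. No vertex of $Q[h_{i-J},h_i]$ is reachable from $X_{i-J}$. In particular, this segment avoids $\mathcal P$. Let $x$ be the last vertex of $Q$ on $\mathcal P$ before the segment, and let $y$ be the first one after it. Both exist, since $Q$ starts in $X$ and ends in $Y$. Let $P,P'\in\mathcal P$ contain $x$ and $y$, respectively; possibly $P=P'$.

By (2), Lemma 3.4 applies to $\mathcal P[h_{i-J},h_i]$ with $g_t=h_{i-J+tM}$. So there is a linkage from $X_{i-J}\setminus\{P(h_{i-J})\}$ to $X_i\setminus\{P'(h_i)\}$. It has order $k-1$, so by induction there is such a linkage $\mathcal S$ of cost at most $c$. All vertices of $\mathcal S$ are reachable from $X_{i-J}$, and hence $\mathcal S$ avoids $Q$.

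We form a new linkage from $X$ to $Y$. One path follows $P$ to $x$, then $Q$ to $y$, and then $P'$. The other $k-1$ paths are obtained by concatenating
$$(\mathcal P\setminus\{P\})[h_0,h_{i-J}],\qquad\mathcal S,\qquad(\mathcal P\setminus\{P'\})[h_i,h_m].$$
These paths are disjoint, because $Q$ avoids both $\mathcal P$ and $\mathcal S$ strictly between $x$ and $y$. A schedule consists of $h_0,\dots,h_{i-J}$, a schedule of $\mathcal S$, the layers $h_i,\dots,h_m$, and the layers of $x$ and $y$. Note that it includes $h_i$, where the two dictionary paths forming $Q$ meet. The cost is at most $m-J+c+2<m$, a contradiction. This proves (3).

Since $J\ge M$, we have $X_{i+J}\Rightarrow X_{i+2J}$ by (2). Together with (3), this gives
$$Z_i\Rightarrow Z_{i+3J}\qquad\text{whenever }i+3J\le m.\tag{4}$$

*Step 3 (moving onto a precomputed linkage).* Choose any $u\in X$ and $v\in Y$. By (2), every vertex of $\mathcal P[h_M,h_{m-M}]$ is reachable from $u$ and reaches $v$. Hence $\mathcal R(u,v,h_M,h_{m-M})$ has order at least $k$. Let $\mathcal R$ consist of $k$ of its paths. Then $\mathcal R$ has cost one and lies in $Z$.

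Apply Lemma 3.3 to the restrictions of $\mathcal P$ and $\mathcal R$ to $[h_M,h_{M+T}]$. The resulting linkage lies in $Z$ and has cost at most $T+1+k$. By (4), it satisfies the hypothesis of Lemma 3.4 with $g_t=h_{M+3Jt}$. We obtain a linkage from $X_M$ to $\mathcal R(h_{M+T})$ of cost at most
$$T+1+k+4k^4\le2T.$$
Exchanging the roles of $\mathcal P$ and $\mathcal R$ on $[h_{m-M-T},h_{m-M}]$ likewise gives a linkage from $\mathcal R(h_{m-M-T})$ to $X_{m-M}$ of cost at most $2T$.

Since $m>5T$, we have $M+T<m-M-T$. Concatenate $\mathcal P[h_0,h_M]$, the first new linkage, $\mathcal R[h_{M+T},h_{m-M-T}]$, the second new linkage, and $\mathcal P[h_{m-M},h_m]$. The result is a linkage from $X$ to $Y$ of cost at most $2M+4T+1\le5T<m$, a contradiction. ∎

### 3.4 Restoring the Pairing

A cheap linkage may permute the endpoints. However, among sufficiently many consecutive replacements, the permutations of some block cancel. This is the standard pigeonhole argument on prefix products in a finite group. Put $\hat c_k=k!\,(c_k+1)$.

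**Proposition 3.6 (Cheap linkages with prescribed pairs).** *For every linkage of order $k$, there is a linkage of cost at most $\hat c_k$ that joins the same pairs of endpoints.*

*Proof.* Among the linkages joining these pairs, let $\mathcal P=\{P_1,\dots,P_k\}$ have minimum cost $m$, with schedule $h_0<\dots<h_m$. Suppose $m>\hat c_k$, and put $g_t=h_{t(c_k+1)}$ for $0\le t\le k!$. For each $t\ge1$, Proposition 3.5 gives a linkage $\mathcal Q_t$ from $\mathcal P(g_{t-1})$ to $\mathcal P(g_t)$ of cost at most $c_k$. It joins $P_i(g_{t-1})$ to $P_{\pi_t(i)}(g_t)$ for some permutation $\pi_t$ of $[k]$.

Two of the $k!+1$ products $\pi_t\circ\dots\circ\pi_1$, including the empty one, coincide. Hence $\pi_t\circ\dots\circ\pi_{s+1}$ is the identity for some $s<t$. Replacing $\mathcal P[g_s,g_t]$ by the concatenation of $\mathcal Q_{s+1},\dots,\mathcal Q_t$ preserves the pairs and lowers the cost by at least $t-s$, a contradiction. ∎

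*Proof of Theorem 3.1.* Order the vertices of $G$ topologically as $v_1,\dots,v_n$, and subdivide each arc $v_iv_j$ with $j-i-1$ vertices. This gives a layered DAG $G'$ with $v_i$ in layer $i$. The *trace* of a path of $G'$ is obtained by omitting its subdivision vertices. Let $\mathcal F$ consist of the nonempty traces of the dictionary paths of $G'$.

View $P_1,\dots,P_k$ as disjoint paths of $G'$. Let $g_1<\dots<g_s$, with $s\le2k$, be the layers that contain their endpoints. The paths meeting both layer $g_t$ and layer $g_{t+1}$ restrict to a $[g_t,g_{t+1}]$-linkage, and no other $P_i$ meets a layer strictly between these two. Apply Proposition 3.6 to each of these linkages.

Every path keeps its vertices in the layers $g_t$, so the paths remain disjoint and keep their endpoints. Each is now a concatenation of at most $f(k)=2k\hat c_k$ dictionary paths of $G'$. Removing the repeated vertex at each junction and taking traces gives the required splitting. ∎

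## 4 Routing and Training: Membership in W[1]

### 4.1 Disjoint Paths and Subdivisions

With the dictionary available, the existence of disjoint paths becomes an existential first-order property.

**Lemma 4.1 (Routing is existential).** *From a DAG $G$, one can compute in polynomial time a structure $\mathfrak A_G$ whose universe contains $V(G)$, such that the following statements are expressed by existential formulas computable from $k$ and $H$, respectively:*

(a) *there are disjoint paths from $x_i$ to $y_i$ for $i\in[k]$;*

(b) *$G$ contains a subdivision of the DAG $H$ in which each $v\in V(H)$ is mapped to $x_v$.*

*Proof.* The universe is the disjoint union of $V(G)$ and the set $\mathcal F$ of Theorem 3.1. Four binary relations record the arcs of $G$, the first vertex of each member of $\mathcal F$, its last vertex, and which members are disjoint.

For (a), take the disjunction over all $m_1,\dots,m_k\in[f(k)]$ of the following statement. There are pairwise disjoint members $F_{i,j}$ of $\mathcal F$, for $i\in[k]$ and $j\in[m_i]$, such that $F_{i,1}$ starts at $x_i$, $F_{i,m_i}$ ends at $y_i$, and an arc leads from the end of $F_{i,j}$ to the start of $F_{i,j+1}$ for $j<m_i$. Such members form the desired paths. The converse is Theorem 3.1.

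For (b), take the disjunction over all sets $E'$ of arcs of $H$ that are to be subdivided. For an arc $uv\notin E'$, require the arc $x_ux_v$. For $e=uv\in E'$, require vertices $y_e,y'_e$ with arcs $x_uy_e$ and $y'_ex_v$. Finally, apply (a) to the pairs $(y_e,y'_e)$ together with all pairs $(x_v,x_v)$. ∎

**Theorem 4.2 (Disjoint paths in DAGs).** *Deciding whether $k$ given terminal pairs in a DAG can be joined by vertex-disjoint paths is W[1]-complete parameterized by $k$. The same holds for arc-disjoint paths.*

*Proof.* The vertex version is in W[1] by Lemma 4.1(a) and Fact 2.2. The arc version is W[1]-hard (Slivkins, 2010). It reduces to the vertex version by attaching a private arc to each terminal and passing to the line graph. ∎

Enumerating the pieces also solves the problem in time $n^{2^{O(k\log k)}}$ with space bounded by a fixed polynomial in $n$. The usual token algorithm stores $n^{\Theta(k)}$ configurations.

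Shortest paths from one vertex form a layered DAG, but different terminal pairs give different DAGs. Appendix A shows that their dictionaries can be combined.

**Theorem 4.3 (Disjoint shortest paths).** *Deciding whether $k$ given terminal pairs in an unweighted undirected graph can be joined by disjoint shortest paths is W[1]-complete parameterized by $k$.*

### 4.2 Networks as Subdivisions

A *merge arc* is a selected arc whose head has at least two selected parents. Networks with few merge arcs are subdivisions of small networks.

A *template* is a DAG $H$ with $\omega$ designated sinks as outputs, some other designated sources as inputs, and a bias at each non-input vertex. All its arcs count as selected. An *embedding* of $H$ in an architecture $G$ is a subdivision of $H$ in $G$ that maps the $j$-th output to $t_j$ and maps exactly the inputs of $H$ to inputs of $G$. It defines a network: select the arcs of the subdivision, keep the biases of $H$, and set all other biases to zero. The function of this network depends only on $H$ and on the images of its inputs.

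**Lemma 4.4 (Small templates).** *A network with at most $r$ merge arcs computes the same function as an embedded template with at most $3r+2\omega$ vertices and at most $r$ merge arcs. If the network is bias-free, so is the template.*

*Proof.* Deselect all arcs incident with a vertex that computes the constant $0$. Then deselect all arcs that lie on no selected path to an output. The output functions do not change. Let $S$ be the graph formed by the remaining arcs. Its sources are inputs and its sinks are outputs. A vertex of in-degree one in $S$ computes a nonzero function, so its bias is zero. Counting the arcs of $S$ in two ways gives
$$\#\text{sources}+\sum_{v\text{ not a sink}}(\deg^+v-1)=\#\text{sinks}+\sum_{v\text{ not a source}}(\deg^-v-1)\le\omega+r.$$
So at most $\omega+r$ vertices are sources or have out-degree at least two. Keep these vertices, all outputs, and both ends of every merge arc. Every other vertex of $S$ has in-degree and out-degree one and copies its parent. Suppressing them gives the template. No parallel arcs arise, because the merge arcs are unchanged. ∎

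### 4.3 Exact Classification of Training

**Theorem 4.5 (Classification of training).** *The following problems are W[1]-complete:*

(i) *bias-free 2-QNNT, parameterized by $\alpha+\omega$;*

(ii) *2-QNNT with $\alpha=2$, parameterized by $\omega$;*

(iii) *2-QNNT on chain-ordered data, with or without biases, parameterized by $\omega$.*

*Proof.* Hardness of (i) and (iii) is Theorem 3.7 of Jiang et al. (2026), and hardness of (ii) is Theorem 5.1 below. For membership, we first bound the number $r$ of merge arcs needed in (i) and (ii).

*Bias-free networks.* We break ties consistently, as is done for distance preservers (Coppersmith and Elkin, 2006). Give the selected arcs distinct powers of two as lengths. For each connected input–output pair, keep the unique shortest selected path, and deselect all other arcs. By Fact 2.1(a), the function is unchanged. Two kept paths coincide between any two common vertices, so there is at most one vertex that they enter by different arcs. Each merge arc is the arc by which the first path of some ordered pair enters this vertex. Hence $r=(\alpha\omega)^2$ suffices.

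*Two inputs.* Apply Fact 2.1(c) and deselect the arcs that lie on no selected path to an output. A generation vertex computes neither $x_1$ nor $x_2$, so all its proper descendants along selected arcs are copies of it. Each remaining generation vertex is therefore the end of the backward walk from some output along unique selected parents. There are at most $\omega$ of them, and $r=2\omega$ suffices.

*The sentence for (i) and (ii).* Enumerate the templates with at most $3r+2\omega$ vertices, bias-free in case (i), together with the injections of their inputs into $\{s_1,\dots,s_\alpha\}$. The number of choices depends only on the parameter. Compute the error of each choice and retain those with error at most $\ell$. By Lemma 4.4, the answer is yes exactly when a retained choice has an embedding. By Lemma 4.1(b), this is an existential sentence over $\mathfrak A_G$, with constants for the inputs and outputs, whose length is bounded in terms of the parameter. Apply Fact 2.2.

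*The sentence for (iii).* By Fact 2.1(b) and Lemma 4.4, it suffices to consider bias-free templates with at most $2\omega$ vertices and no merge arcs. Each output of such a template computes $0$ or copies one template input. Since $\alpha$ is unbounded, the sentence must choose the images of the inputs and compute the error itself.

Let $x^{(1)}<\dots<x^{(m)}$ be the distinct input vectors in $\mathcal D$. Let $\tau(s_i)$ be the least $p$ with $x^{(p)}_i=1$, or $m+1$ if there is none. For $y\in\{0,1\}^\omega$, let $e_y(p,q)$ count the examples $(x^{(i)},y')$ with $p\le i<q$ and $y'\ne y$. Extend $\mathfrak A_G$ by the integers $0,\dots,|\mathcal D|+1$ with order and addition, a unary relation for $V_0$, and the graphs of $\tau$ and of the $2^\omega$ functions $e_y$. We may assume $\ell\le|\mathcal D|$.

For an embedding, put $\theta_j=\tau(s_i)$ if output $j$ copies $s_i$, and $\theta_j=m+1$ if it computes $0$. Suppose a permutation $\pi$ of $[\omega]$ sorts these numbers in nondecreasing order. Put $p_0=1$, $p_j=\theta_{\pi(j)}$, and $p_{\omega+1}=m+1$. Let $y_j$ be the indicator vector of $\{\pi(1),\dots,\pi(j)\}$. The network predicts $y_j$ on $x^{(i)}$ for $p_j\le i<p_{j+1}$, so its error is
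$$\sum_{j=0}^{\omega}e_{y_j}(p_j,p_{j+1}).$$
For a fixed template and a fixed $\pi$, an existential sentence states that there is an embedding for which $\pi$ sorts the $\theta_j$ and this sum is at most $\ell$. Take the disjunction over all templates and permutations, and apply Fact 2.2. ∎

## 5 Two Inputs: Hardness With Three Examples

The reduction of Jiang et al. (2026) gives every path its own input. With two inputs, many paths must carry the same signal, and such paths may merge or exchange their destinations. We show that three signals still suffice for hardness.

**Theorem 5.1 (Two-input hardness).** *2-QNNT is W[1]-hard parameterized by $\omega$, even if $\alpha=2$, $|\mathcal D|=3$, and $\ell=0$.*

### 5.1 Fitting as Coloring

Let $K$ be a DAG whose only sources are three *roots* $r_1,r_2,r_3$. Some sinks other than the roots are designated as outputs, each with a *target* in $\{1,2,3\}$. A partial coloring of $K$ is *feasible* if $r_c$ has color $c$, every output has its target color, and every colored non-root vertex has an in-neighbor of the same color.

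**Lemma 5.2 (Colorings as networks).** *From $K$, one can compute in polynomial time a 2-QNNT instance with $\alpha=2$, $|\mathcal D|=3$, $\ell=0$, and three more outputs than $K$, which is a yes-instance exactly when $K$ has a feasible coloring.*

*Proof.* Attach to each $r_c$ a new output with target $c$, and delete the vertices that reach no output. Assign layers by longest paths from the roots, subdivide the arcs that skip layers, and prolong each output to the last layer by a private path. None of this affects the existence of a feasible coloring. Add a first layer $\{s_1,s_2\}$ with arcs to all roots.

The examples have inputs $x^{(1)}=(0,1)$, $x^{(2)}=(1,0)$, and $x^{(3)}=(1,1)$. Say that a vertex has *type* $c$ if it is active on $x^{(p)}$ exactly for $p\ge c$. Choose the labels so that each output must have its target as its type.

The functions $x_1\lor x_2$, $x_1$, and $x_1\land x_2$ have types $1$, $2$, and $3$. Given a feasible coloring, compute them at the roots, and let every other colored vertex copy an in-neighbor of its color. This fits the data.

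Conversely, consider an exact fit. The output attached to $r_c$ either copies $r_c$ or computes $0$, so $r_c$ has type $c$. By induction over the layers, the activation of each later vertex is nondecreasing along $x^{(1)},x^{(2)},x^{(3)}$. If such a vertex has type $c$, some selected parent first becomes active on $x^{(c)}$, and so has type $c$ too. The types form a feasible coloring. ∎

The last step is the onset-inheritance argument of Jiang et al. (2026).

### 5.2 Lanes and Comparators

A *lane* $\Lambda$ with *base* color $\beta$ and *feeders* $y_1,\dots,y_n$ consists of $\Lambda_0=r_\beta$, new vertices $\Lambda_1,\dots,\Lambda_n$, and the arcs $\Lambda_{p-1}\Lambda_p$ and $y_p\Lambda_p$. In our construction, a feeder can never have the base color. In any feasible coloring, the vertices of color $\beta$ on the lane therefore form an initial segment $\Lambda_0,\dots,\Lambda_{\sigma(\Lambda)-1}$. This defines the *switch point* $\sigma(\Lambda)$.

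Given lanes $\Lambda,\Lambda'$ of the same length $n$, list their vertices as
$$(z_1,\dots,z_{2n})=(\Lambda_1,\Lambda'_0,\Lambda_2,\Lambda'_1,\dots,\Lambda_n,\Lambda'_{n-1}).$$
Thus $\Lambda_p$ precedes $\Lambda'_q$ exactly when $p\le q+1$. For colors $c\ne c'$, the *comparator* $(\Lambda,\Lambda';c,c')$ adds a new path $w_1,\dots,w_{2n}$ and the arcs $z_iw_i$. It also adds an output with target $c$ and arcs from all $w_i$, and an output with target $c'$ and one arc from $w_{2n}$.

**Lemma 5.3 (Comparator).** *A coloring of $z_1,\dots,z_{2n}$ extends feasibly to the comparator if and only if there are $i<j$ such that $z_i$ has color $c$ and $z_j$ has color $c'$.*

*Proof.* Given $i<j$, color $w_i$ with $c$ and $w_j,\dots,w_{2n}$ with $c'$. Conversely, tracing color $c'$ back from its output gives a $j$ such that $z_j,w_j,\dots,w_{2n}$ have color $c'$. The other output needs a vertex of color $c$ before $w_j$. Tracing that color back gives $z_i$ with $i<j$. ∎

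### 5.3 W[1]-Hardness

*Proof of Theorem 5.1.* We reduce from the W[1]-hard problem Multicolored Clique (see Cygan et al., 2015). Its input is an undirected graph with $k\ge2$ vertex classes, each identified with $[n]$, and it asks for a clique with one vertex per class. We may assume that every two classes are joined by an edge.

*Construction.* For each class $i$, create a lane $X^i$ of length $n$ with base $1$ and all feeders equal to $r_2$. Only colors $1$ and $2$ can occur on it.

For classes $i<j$, list the edges between them as $(a_1,b_1),\dots,(a_m,b_m)$. Create four *tests*, each specified by a color $c$ and vertices $y_1,\dots,y_m$:
$$(c,y_p)=(1,X^i_{a_p-1}),\quad(2,X^i_{a_p}),\quad(1,X^j_{b_p-1}),\quad(2,X^j_{b_p}).$$
For each test, put $\bar c=3-c$ and create three lanes of length $m$:

- $T$ has base $3$ and feeders $y_1,\dots,y_m$;
- $U$ has base $3$ and all feeders equal to $r_{\bar c}$;
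- $W$ has base $c$ and all feeders equal to $r_{\bar c}$.

Order the four tests cyclically, and let $T^+$ be the $T$-lane of the next test. Add the comparators
$$(T,U;c,3),\qquad(U,W;\bar c,c),\qquad(W,T^+;\bar c,3).$$
The resulting DAG $K$ has polynomial size and $24\binom k2$ outputs.

*From a clique to a coloring.* Let $v_1,\dots,v_k$ be a clique. Color $X^i_q$ with $1$ for $q<v_i$ and with $2$ otherwise. For $i<j$, let $p$ satisfy $(a_p,b_p)=(v_i,v_j)$. In each of the four tests, $y_p$ has color $c$. On each of the twelve lanes, give the positions before $p$ the base color, give position $p$ the color of its feeder, and leave the rest uncolored. Every comparator $(\Lambda,\Lambda';\cdot,\cdot)$ finds its two colors at $\Lambda_p$ and $\Lambda'_{p-1}$. By Lemma 5.3, the coloring extends to a feasible one.

*From a coloring to a clique.* Fix a feasible coloring, classes $i<j$, and one of their tests. In each comparator, one of the two colors cannot occur on one of the two lanes. We combine this with the fact that a lane never returns to its base color.

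- In $(T,U;c,3)$, color $c$ does not occur on $U$, so the first vertex given by Lemma 5.3 is some $T_p$ of color $c$. No later vertex of $T$ has color $3$, so the second is some $U_q$ with $p\le q+1$. Thus $\sigma(T)\le p\le\sigma(U)$.
- In $(U,W;\bar c,c)$, color $c$ does not occur on $U$, so the second vertex lies on $W$. All earlier vertices of $W$ have color $c$, so the first lies on $U$. Thus $\sigma(U)\le\sigma(W)$.
- In $(W,T^+;\bar c,3)$, color $3$ does not occur on $W$, so the second vertex lies on $T^+$. All earlier vertices of $T^+$ have color $3$, so the first lies on $W$. Thus $\sigma(W)\le\sigma(T^+)$.

Over the four tests, these inequalities form a cycle, so they are all equalities. In particular, $p$ is the same in all four tests. In each of them, $T_{p-1}$ has color $3$ and $T_p$ has color $c$, so the feeder $y_p$ has color $c$. This gives $a_p=\sigma(X^i)$ and $b_p=\sigma(X^j)$. Hence the vertices $\sigma(X^1),\dots,\sigma(X^k)$ form a clique.

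Lemma 5.2 now yields an equivalent training instance with $\omega=24\binom k2+3$. ∎

## 6 Discussion and Open Problems

After polynomial preprocessing, routing $k$ paths through a DAG takes a number of choices that depends only on $k$, however deep the DAG is. As a result, the three training problems are equivalent to Clique under parameterized reductions. Our upper bounds for training rely on a bounded number of merge arcs. They make no claim about signed weights, or about arbitrary data with trainable biases and three or more inputs. We close with three questions about routing.

1. *Number of pieces.* Can $f(k)$ in Theorem 3.1 be made polynomial? Our proof loses factorial factors both in the induction and in restoring the pairing.
2. *Directed cycles.* Is the disjoint paths problem in W[1] on digraphs of bounded directed treewidth?
3. *Directed shortest paths.* Does Theorem 4.3 hold for digraphs? Our proof may read a subpath in reverse, which is not possible there.

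## AI Use Statement

An AI system developed the proofs and wrote this paper. The proofs have not been checked by a proof assistant.

## Impact Statement

The results classify the worst-case complexity of combinatorial problems. We foresee no direct societal effects.

## A Proof for Disjoint Shortest Paths

We prove Theorem 4.3. Hardness is due to Lochet (2021). For membership, we combine Proposition 3.6 with an observation that is also central to his algorithm: shortest paths that can be made to meet repeatedly run through a common layered DAG.

Let $(p_i,q_i)$, $i\in[k]$, be the terminal pairs in an undirected graph $\Gamma$. Let $D_i$ be the layered DAG whose layers are the distance classes from $p_i$, with the edges between consecutive layers directed away from $p_i$. We use two elementary facts.

- If $z\leadsto z'$ in $D_i$, their distance in $\Gamma$ is the difference of their layers. Every shortest path from $z$ to $z'$ is then a path of $D_i$.
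- If a shortest path of $\Gamma$ contains $z,z',z''$, and $z\leadsto z'\leadsto z''$ in $D_i$, then $z'$ lies between $z$ and $z''$ on that path. Indeed, the distances from $z'$ to $z$ and to $z''$ add up to the distance between $z$ and $z''$.

Let $\mathcal F^*$ consist of the dictionary paths of $D_1,\dots,D_k$ and their reversals. Put $\mu=k(\hat c_k+1)+1$.

**Lemma A.1 (Dictionary for shortest paths).** *Every yes-instance has a solution in which each path splits into fewer than $\mu(5k^2)^k$ members of $\mathcal F^*$.*

*Proof.* Choose a solution $P_1,\dots,P_k$, together with splittings, that minimizes the total number of pieces. By symmetry, it suffices to bound the number for $P_1$. Layers and reachability refer to $D_1$ from now on. An interval $[a,b]$ is *heavy* if $P_1[a,b]$ contains at least $\mu$ whole pieces.

A *bundle of length $N$* consists of a set $A\subseteq[k]$ containing $1$, layers $g_0<\dots<g_N$, and a subpath $S_i$ of $P_i$ for each $i\in A$, such that:

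1. each $S_i$, read in a suitable direction, is a path of $D_1$ from layer $g_0$ to layer $g_N$;
2. each interval $[g_{t-1},g_t]$ is heavy;
3. for each $t\in[N]$, the digraph on $A$ with an arc $i\to i'$ whenever $S_i(g_{t-1})\leadsto S_{i'}(g_t)$ is strongly connected.

If $P_1$ has at least $\mu(5k^2)^k$ pieces, there is a bundle of length $(5k^2)^k$ with $A=\{1\}$. We show that a bundle of length $N=5k^2N'$, with $N'\ge1$, yields a bundle of length $N'$ with one more index. After $k$ applications, we would have $|A|=k+1$, which is impossible.

*Every cheap rerouting meets a new path.* Fix $t$ with $k<t\le N-k$. By Proposition 3.6, replace the segments $S_i[g_{t-1},g_t]$, $i\in A$, by disjoint paths $Q_i$ of $D_1$ with the same ends, each splitting into at most $\hat c_k$ dictionary paths. Lengths are preserved, so we still have shortest paths between all terminal pairs.

Each modified path gains at most $\hat c_k+1$ pieces, where the extra one accounts for an old piece cut in two. The path $P_1$ loses at least $\mu$ pieces. By minimality, the new paths are not disjoint. So some $Q_i$ contains a vertex $z_t$ of some $P_j$ that lies outside the replaced segments.

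Suppose $j\in A$. The digraphs in condition 3 have a loop at every index, so any index reaches any other across $k$ consecutive intervals. Therefore
$$S_j(g_0)\leadsto S_i(g_{t-1})\leadsto z_t\leadsto S_i(g_t)\leadsto S_j(g_N).$$
Hence $z_t$ lies on $S_j$, and by its layer it lies in the replaced segment. This is a contradiction, so $j\notin A$.

*Enlarging the bundle.* Since $N-2k\ge k^2(N'+2)$, the same pair $(i,j)$ occurs for indices $t_0<\dots<t_{N'+1}$. Using $S_i$, we get
$$z_{t_0}\leadsto z_{t_1}\leadsto\dots\leadsto z_{t_{N'+1}}.$$
The subpath of $P_j$ from $z_{t_0}$ to $z_{t_{N'+1}}$ is therefore a path of $D_1$ through all these vertices. Put $g'_s=g_{t_s}$ for $0\le s\le N'$. Let $S_j$ be the restriction of this subpath to $[g'_0,g'_{N'}]$, and restrict the other paths of the bundle to the same range.

The new interval $[g'_{s-1},g'_s]$ contains the old interval $[g_{t_s-1},g_{t_s}]$. So it is heavy, and its digraph is strongly connected on $A$. The vertex $z_{t_s}$ supplies the arcs $i\to j$ and $j\to i$. This is a bundle of length $N'$ on $A\cup\{j\}$. ∎

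*Proof of Theorem 4.3.* Use the structure and formula of Lemma 4.1(a), with the graph $\Gamma$, the set $\mathcal F^*$, and the bound of Lemma A.1. Add relations for the arcs of each $D_i$ and for the members of $\mathcal F^*$ that are paths of $D_i$. Require that the pieces and connecting arcs of the $i$-th path belong to $D_i$. The paths from $p_i$ to $q_i$ in $D_i$ are exactly the shortest paths between these terminals. By Lemma A.1, the sentence therefore holds exactly on yes-instances, and Fact 2.2 gives membership in W[1]. ∎
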